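\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cl}[1]{\mathcal{L}_{\mathrm{#1}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Extremal Leaf-Centric Binary Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Seelbach Benkner, Lohrey and Wagner showed that a leaf-centric binary tree source with split probabilities at most $n^{-\alpha}$, where $0<\alpha<1$, generates trees with $\mathcal{O}(n/(\log n)^\alpha)$ distinct fringe subtrees on average. We construct a source that attains this order on a set of sizes $n$ of density one, and we prove that no source attains it for all $n$. The largest order attainable for all $n$ is $n/((\log n)^\alpha\log\log n)$, in the sense that some source has this order and none exceeds it by a factor tending to infinity. This follows from an integral criterion for the possible growth rates. We also find the optimal leading constant in their bound for weakly-upper-bounded sources with a profile of this kind. Finally, we determine the extremal orders for their strongly-balanced sources, for their weakly-balanced sources under a doubling condition, and for their unbalanced sources with split probabilities bounded away from one.
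\end{abstract}

\maketitle

\section{Introduction}

Each node of a rooted tree spans, together with its descendants, a \emph{fringe subtree}. If equal fringe subtrees are stored only once, the tree turns into a directed acyclic graph, its \emph{minimal DAG}. The number of distinct fringe subtrees therefore measures how well this standard compression method performs.

We consider ordered binary trees, and size always means the number of leaves. A uniformly random tree of size $n$ has $\Theta(n/\sqrt{\log n})$ distinct fringe subtrees on average, by a theorem of Flajolet, Sipala and Steyaert \cite{FSS}. For random binary search trees the order is $n/\log n$, as shown by Flajolet, Gourdon and Mart\'inez \cite{FGM} and Devroye \cite{Dev}; the constant is due to Wagner \cite{Wag}.

Both models are \emph{leaf-centric binary tree sources} \cite{KYS,ZYK}. Such a source $\sigma$ builds a tree from the top down: a node of size $m$ receives subtrees of sizes $i$ and $m-i$ with probability $\sigma(i,m-i)$. Let $I_m$ be the smaller of the two sizes, and let $F_{n,\sigma}$ be the number of distinct fringe subtrees in the random tree of size $n$. Seelbach Benkner, Lohrey and Wagner \cite{SLW} introduced four classes of sources, each specified by a decreasing function that we call its \emph{profile}, and proved the following bounds (the exact definitions are in Section~\ref{sec:prelim}).
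\begin{itemize}
\item[(i)] \emph{Upper-bounded} sources, with $\sigma(i,m-i)\le\psi(m)$, satisfy $\E(F_{n,\sigma})\in\mathcal{O}(n\psi(\log_4 n))$.
\item[(ii)] \emph{Weakly-balanced} sources, with $\Prob(I_m\ge\gamma m)\ge\phi(m)$, satisfy $\E(F_{n,\sigma})\in\mathcal{O}\big(\frac{n}{\phi(n)\log n}\big)$.
\item[(iii)] \emph{Strongly-balanced} sources, with $\Prob(I_m\ge r)\ge\vartheta(r)$, satisfy $\E(F_{n,\sigma})\in\mathcal{O}\big(\frac{n}{\vartheta(\log n)\log n}\big)$.
\item[(iv)] \emph{Unbalanced} sources, with $\Prob(I_m\ge r)\le\xi(r)$, satisfy $\E(F_{n,\sigma})\in\Omega\big(\frac{n}{\xi(\log n)\log n}\big)$, if the split probabilities are bounded away from one and three further conditions hold.
\end{itemize}

We ask how far these bounds can be improved. The answer is least expected for class (i), where it depends on whether a bound is to be attained for most sizes or for all of them. Our results are as follows.
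\begin{itemize}
\item[(a)] Suppose that, for large $x$, the function $x^\alpha\psi(x)$ decreases for some $\alpha>0$ and $x\psi(x)$ increases to infinity. Let $g$ be decreasing, with $g(2x)\in\Omega(g(x))$ and $g(x)\in\Omega(1/x)$. Then some $\psi$-upper-bounded source has $\E(F_{n,\sigma})\in\Theta(ng(\log n))$ if and only if
\[
\int_{1/\psi(K)}^{K}\frac{g(x)}{x\psi(x)}\dd x
\]
stays bounded as $K\to\infty$ (Theorem~\ref{thm:rates}). In particular, $n\psi(\log n)$ is the order of growth of \emph{no} source in the class. For $\psi(x)=x^{-\alpha}$ with $0<\alpha<1$, every source falls below it by a factor $\Omega(\log\log n)$ infinitely often, and this factor is optimal (Corollary~\ref{cor:gap}).
\item[(b)] Nevertheless, for $\psi(x)=x^{-\alpha}$ with $0<\alpha<1$, one source attains the order $n\psi(\log n)$ on a set of sizes of density one (Theorem~\ref{thm:density}).
\item[(c)] If $\Prob(I_m\le x)\le x\psi(m)$, the main term of the bound in \cite{SLW} is $2n\psi(\log_4n)$. When $\psi$ tends to zero and varies regularly with index $-\alpha\in(-1,0]$, the optimal constant in place of $2$ is $2\alpha^{\alpha/(1-\alpha)}$ (Theorem~\ref{thm:constant}). It equals $2$ only for $\alpha=0$.
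\item[(d)] If $\phi(2m)\in\Omega(\phi(m))$, the largest order of $\E(F_{n,\sigma})$ in class (ii) is
\[
n\cdot\min\Big\{1,\sum_{\log n\le m\le n}\frac1{m^2\phi(m)}\Big\}
\]
(Theorem~\ref{thm:wbal}). This is $o(n)$ already for $\phi(m)=(\log m)^{1+\varepsilon}/m$, whereas the bound in (ii) is $o(n)$ only for $\phi(m)\in\omega(1/\log m)$.
\item[(e)] The largest order in class (iii) is $n/\sum_{r\le\log n}\vartheta(r)$. For split probabilities bounded away from one, the smallest order in class (iv) is $n/\sum_{r\le\log n}\xi(r)$, with no further conditions (Theorem~\ref{thm:sbal}).
\end{itemize}
In (d) and (e), a single source attains the stated order for all $n$.

The reason for the gap in (a) is the following. The number $F_{n,\sigma}$ is governed by the nodes of size about $k=\log n$. To produce as many of them as bound (i) allows, the source has to cut trees of size about $k$ into pieces of size about $1/\psi(k)$. The leaves in these pieces then skip all scales between $1/\psi(k)$ and $k$. But those scales are the relevant ones for smaller trees, and a large random tree is assembled from smaller trees of the same source. The source in (b) confines this conflict to a sparse set of sizes, by recording the target scale in the $3$-adic valuation of the subtree sizes.

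\medskip
\paragraph{\bf Related work}
The closest earlier work is \cite{SLW}, and we use its numbering from the current arXiv version. Its bounds have the right order for binary search trees, uniformly random trees and the binomial model. We are not aware of earlier results on their optimality for the classes as a whole. Further specific models are treated in \cite{RW,SW}. For the critical $\beta$-splitting model, left open in \cite{SLW}, Brandenberger, Chin and Mossel \cite{BCM} proved that the number of distinct fringe subtrees is $\Theta(n\log\log n/\log n)$ with high probability. Result (d) gives an upper bound of this order, in expectation, for every source that is equally balanced.

Our basic tools are known. The cut-point argument goes back to \cite{Dev,FGM}, and large subtrees are shown to be mostly distinct as in \cite{RW,SLW}. The decomposition in Lemma~\ref{lem:blocks} is used in \cite{GHJLN} and \cite[Lemma~4.4]{SLW}, and truncated means of $I_m$ appear in \cite[Lemma~2.7]{SLW}.

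\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$. Monotonicity is never meant to be strict. Implied constants may depend on the source and on the class. There are $C_{m-1}$ binary trees of size $m$, where $C_m\in\Theta(4^m/m^{3/2})$ is the Catalan number.

\subsection{Binary trees}

For a node $v$, let $|v|$ be the size of its fringe subtree. If $v$ is an inner node, let $I_v$ be the smaller of the sizes of its two children. For real $k\ge1$, a \emph{$k$-block} is a maximal fringe subtree of size at most $k$. The $k$-blocks partition the leaves, and their number exceeds the number of nodes of size larger than $k$ by one.

\begin{lemma}\label{lem:blocks}
A binary tree of size $n>k\ge1$ has fewer than $n/k$ nodes with $I_v>k$, and
\[
n-k\le\sum_{v:\,|v|>k}\min\{I_v,k\}\le 2n .
\]
In particular, it has at least $n/k-1$ nodes of size larger than $k$.
\end{lemma}

\begin{proof}
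Call $v$ large if $|v|>k$, and let $p$ be the number of large nodes without a large child. Their subtrees are disjoint, so $p<n/k$. Exactly $p-1$ nodes have two large children. At every other large node the smaller subtree is a $k$-block (ties are broken arbitrarily). Let $s\le n$ be the total size of these blocks. Only $p$ further blocks exist, so $n\le s+pk$. The sum in the lemma equals $s+(p-1)k$.
\end{proof}

\subsection{Leaf-centric binary tree sources}

A \emph{source} is a mapping $\sigma\colon\mathbb{N}\times\mathbb{N}\to[0,1]$ with $\sum_{i=1}^{m-1}\sigma(i,m-i)=1$ for all $m\ge2$. The probability $P_\sigma(t)$ of a tree $t$ is the product of $\sigma(i,j)$ over its inner nodes, where $i$ and $j$ are the sizes of the left and right child. Let $T_n$ be the random tree of size $n$ with this distribution, and let $I_m$ be the value of $I_v$ at the root of $T_m$.

\begin{defi}[\cite{SLW}]
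Let $\psi,\phi,\vartheta,\xi$ be decreasing functions with values in $(0,1]$, and let $\gamma\in(0,\frac12)$. Each of the following classes consists of the sources that satisfy the stated condition for all large $m$:
\begin{align*}
\cl{up}(\psi)&: &&\sigma(i,m-i)\le\psi(m)\text{ for all }i,\\
\cl{up}^*(\psi)&: &&\Prob(I_m=i)\le\psi(m)\text{ for all }i,\\
\cl{wup}(\psi)&: &&\Prob(I_m\le x)\le x\psi(m)\text{ for all }x\ge0,\\
\cl{wbal}(\phi,\gamma)&: &&\Prob(I_m\ge\gamma m)\ge\phi(m),\\
\cl{sbal}(\vartheta,\gamma)&: &&\Prob(I_m\ge r)\ge\vartheta(r)\text{ for all integers }c_\sigma\le r\le\lceil\gamma m\rceil,\\
\cl{unbal}(\xi,\gamma)&: &&\Prob(I_m\ge r)\le\xi(r)\text{ for all integers }c_\sigma\le r\le\lceil\gamma m\rceil.
\end{align*}
Here $c_\sigma$ is a constant. Sources in $\cl{wup}(\psi)$ are called \emph{weakly-upper-bounded}.
\end{defi}

Clearly $\cl{up}^*(\psi)\subseteq\cl{wup}(\psi)$, and sources in $\cl{up}(\psi)$ satisfy $\Prob(I_m\le x)\le2x\psi(m)$ for large $m$. By \cite[Theorem~3.3]{SLW}, every $\sigma\in\cl{wup}(\psi)$ satisfies
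\begin{equation}\label{eq:slw}
\E(F_{n,\sigma})\le2n\psi(\log_4n)+\mathcal{O}\big(n/(\log n)^{3/2}\big).
\end{equation}
For $\sigma\in\cl{up}(\psi)$ the same holds with $4$ in place of $2$.

Let $e_{n,m}$ be the expected number of nodes of size $m$ in $T_n$, and let $Y_{n,k}$ be the number of nodes of size larger than $k$, where $k$ is real. Thus $\E(Y_{n,k})=\sum_{m>k}e_{n,m}$. We use two consequences of the recursive construction throughout. First, given their positions and sizes, the $k$-blocks of $T_n$ are independent, and a block of size $m$ is distributed as $T_m$. Second, the sum of $f(|v|,I_v)$ over the inner nodes of $T_n$ has expectation $\sum_{m\ge2}e_{n,m}\E(f(m,I_m))$ for every function $f$. Hence Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:wald}
n-k\le\sum_{m>k}e_{n,m}\,\E(\min\{I_m,k\})\le2n .
\end{equation}
Moreover, if $\Prob(I_m\le x)\le px$ for all $x\ge0$ and $L\ge1/p$, then
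\begin{equation}\label{eq:mean}
\E(\min\{I_m,L\})\ge\int_0^{1/p}(1-px)\dd x=\frac1{2p}.
\end{equation}

The next lemma compares $F_{n,\sigma}$ with $Y_{n,k}$.

\begin{lemma}\label{lem:cut}
Let $\sigma$ be a source.
\begin{itemize}
\item[(a)] $\E(F_{n,\sigma})\le\E(Y_{n,\log_4n})+\mathcal{O}(n/(\log n)^{3/2})$.
\item[(b)] $\E(F_{n,\sigma})\ge\sum_m e_{n,m}\,\E(\max\{0,1-nP_\sigma(T_m)\})$.
\item[(c)] If $\sigma(i,m-i)\le\rho<1$ for all $m>N\ge1$ and all $i$, then $\E(F_{n,\sigma})\ge\frac12\E(Y_{n,A\log n})$ for large $n$, where $A=3N/(2\log(1/\rho))$. For $N=2$ and $\rho=\frac12$ we have $A=3$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $\mathcal{O}(n/(\log n)^{3/2})$ trees of size at most $\log_4n$, which gives (a). Given that $T_n$ has $X\ge1$ fringe subtrees of size $m$, they are independent copies of $T_m$. Each of them differs from all the others with probability $\E((1-P_\sigma(T_m))^{X-1})$. Since $X\le n$, this gives (b). In (c), Lemma~\ref{lem:blocks} shows that a tree $t$ of size $m>A\log n$ has $P_\sigma(t)\le\rho^{m/N-1}\le n^{-3/2}/\rho$. Now apply (b).
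\end{proof}

\subsection{Mixed sources}

Two of our extremal sources come from one construction. Put $K_j=4^j$ and $J_j=(K_j,K_{j+1}]$ for $j\ge0$.

\begin{defi}
Let $j_0\ge1$. For $j\ge j_0$, let $q_j\in(0,1]$ and integers $1\le L_j\le K_j/2$ be given, and put $q_j=1$ for $j<j_0$. The \emph{mixed source} with these parameters treats a node of size $m\in J_j$ as follows. With probability $q_j$ it makes a \emph{uniform split}: the size of the left child is uniform on $\{1,\dots,m-1\}$. Otherwise it makes a \emph{short split}: one child, chosen by a fair coin, gets a size that is uniform on $\{1,\dots,L_j\}$.
\end{defi}

For $m\in J_j$ with $j\ge j_0$ we have
\begin{equation}\label{eq:mixmax}
\sigma(i,m-i)\le\max\Big\{\frac1{m-1},\frac1{2L_j}\Big\}.
\end{equation}
So all split probabilities for $m\ge3$ are at most $\frac12$, and Lemma~\ref{lem:cut}(c) applies with $A=3$. Let $U_j$ and $S_j$ be the expected numbers of uniform and of short splits at nodes of $T_n$ with size in $J_j$. Then $U_j+S_j=U_j/q_j$.

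\begin{lemma}\label{lem:mixed}
For a mixed source and $j\ge j_0$ we have $U_j\le4n/K_j$. If $2K_j\le n$ and
\begin{equation}\label{eq:leak}
\sum_{l\ge j}S_l\min\{L_l,K_j^2/L_l\}\le n/8,
\end{equation}
then also $U_j\ge n/(16K_j)$.
\end{lemma}

\begin{proof}
Write $K=K_j$, and $q(m)=q_l$ for $m\in J_l$. For integers $k\ge1$ put
\[
Q(k)=\sum_{m>k}\frac{e_{n,m}\,q(m)}{m-1}.
\]
After a uniform split at size $m>k$, the children of size at most $k$ have expected total size $k(k+1)/(m-1)$. Since the $k$-blocks partition the leaves, we get
\begin{equation}\label{eq:flux}
n=k(k+1)Q(k)+Z(k)\qquad(k<n),
\end{equation}
where $Z(k)$ is the expected total size of the $k$-blocks created by short splits. For $k\ge n$ we have $Q(k)=0$. Hence $Q(k)\le n/k^2$ for all $k$, and $U_j\le4KQ(K)\le4n/K$.

For the lower bound we average $Z(k)$ over the $K$ integers $K\le k<2K$. Consider a short split at size $m\in J_l$ with $l\ge j$. For each such $k$, the smaller child contributes at most $\min\{L_l,2K^2/L_l\}$ in expectation. The larger child can be a $k$-block only if $m<4K$, that is, $l=j$. It is then a $k$-block for at most $L_j$ values of $k$, and contributes less than $2K$ each time. Its average contribution is thus at most $2L_j=2\min\{L_j,K^2/L_j\}$.

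So the average of $Z(k)$ is at most four times the sum in \eqref{eq:leak}, and $Z(k)\le n/2$ for some $k\in[K,2K)$. By \eqref{eq:flux}, $Q(K)\ge Q(k)\ge n/(8K^2)$. Therefore
\[
U_j\ge K\big(Q(K)-Q(4K)\big)\ge K\Big(\frac n{8K^2}-\frac n{16K^2}\Big)=\frac n{16K}.\qedhere
\]
\end{proof}

\section{Upper-Bounded Sources}

Throughout this section we write $\chi=1/\psi$.

\subsection{The possible growth rates}

\begin{defi}
A profile $\psi$ is \emph{admissible with exponent} $\alpha\in(0,1)$ if, for large $x$, the function $x^\alpha\psi(x)$ is decreasing and $x\psi(x)$ is increasing and unbounded. A \emph{rate} is a function $g$ that is positive and decreasing for large $x$ and satisfies $g(2x)\in\Omega(g(x))$ and $g(x)\in\Omega(1/x)$.
\end{defi}

Examples of admissible profiles are $x^{-\alpha}$ and $(\ln x)^a/x$ with $a>0$. Admissibility implies
\begin{equation}\label{eq:chi}
\lambda^\alpha\chi(x)\le\chi(\lambda x)\le\lambda\chi(x)\qquad(\lambda\ge1,\ x\text{ large}).
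\end{equation}
Every source with $\psi\to0$ has $\E(F_{n,\sigma})\in\Omega(n/\log n)$ by \cite[Theorem~4.1]{SLW}, which explains the condition $g(x)\in\Omega(1/x)$. If $x\psi(x)$ is bounded, this lower bound matches \eqref{eq:slw} and no other order occurs.

\begin{theorem}\label{thm:rates}
Let $\psi$ be admissible and let $g$ be a rate. The following are equivalent.
\begin{itemize}
\item[(i)] Some $\sigma\in\cl{up}(\psi)$ satisfies $\E(F_{n,\sigma})\in\Theta(ng(\log n))$.
\item[(ii)] Some $\sigma\in\cl{up}(\psi)$ satisfies $\E(F_{n,\sigma})\in\Omega(ng(\log n))$.
\item[(iii)] $\displaystyle\limsup_{K\to\infty}\int_{1/\psi(K)}^K\frac{g(x)}{x\psi(x)}\dd x<\infty$.
\end{itemize}
\end{theorem}

Here, as everywhere in the paper, $\Omega$ denotes a lower bound for all large $n$. The proof needs two lemmas. The first shows that one tree cannot be rich in nodes at all scales between $\chi(K)$ and $K$.

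\begin{lemma}\label{lem:budget}
Let $\psi$ be admissible with exponent $\alpha$, and let $\sigma\in\cl{up}(\psi)$. For all large $K$ and all $n$,
\[
\E(Y_{n,K})\le8n\psi(K)\qquad\text{and}\qquad\int_{\chi(K)}^K\E(Y_{n,x})\frac{\chi(x)}x\dd x\le\frac{8n}\alpha .
\]
\end{lemma}

\begin{proof}
Let $k=\chi(K)\le K$. For $m>k$, inequality \eqref{eq:mean} with $p=2\psi(\min\{m,K\})$ and $L=k$ gives $\E(\min\{I_m,k\})\ge\chi(\min\{m,K\})/4$. By \eqref{eq:wald},
\begin{equation}\label{eq:budget}
\sum_{m>k}e_{n,m}\,\chi(\min\{m,K\})\le8n .
\end{equation}
The terms with $m>K$ give the first claim. The integral in the second claim equals
\[
\sum_{m>k}e_{n,m}\int_k^{\min\{m,K\}}\frac{\chi(x)}x\dd x .
\]
By \eqref{eq:chi} we have $\int_k^y\chi(x)x^{-1}\dd x\le\chi(y)/\alpha$, so \eqref{eq:budget} applies again.
\end{proof}

The second lemma turns a lower bound that holds for all sizes into a lower bound at many scales of one tree.

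\begin{lemma}\label{lem:spread}
Let $\psi$ be admissible with exponent $\alpha$, let $\sigma\in\cl{up}(\psi)$, and let $g$ be a rate with $\E(F_{m,\sigma})\ge mg(\log m)$ for all large $m$. Then
\[
\E(Y_{n,x})\ge\tfrac14\,n\,g(4x/\alpha)
\]
for all large $x$ and all $n>4^{2x/\alpha}$. Consequently, for all large $K$,
\begin{equation}\label{eq:nec}
\int_{\chi(K)}^K g(4x/\alpha)\frac{\chi(x)}x\dd x\le\frac{32}\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Since $g(x)\in\Omega(1/x)$, Lemma~\ref{lem:cut}(a) gives $\E(Y_{m,\log_4m})\ge\frac12mg(\log m)$ for large $m$. Put $u=4^x$ and $w=u^{2/\alpha}$. For $u\le m\le w$ it follows that
\begin{equation}\label{eq:goodblock}
\E(Y_{m,x})\ge\E(Y_{m,\log_4m})\ge\tfrac12mg(4x/\alpha).
\end{equation}

Now decompose $T_n$, where $n>w$, into its $w$-blocks. As $w\ge2u$, a block of size less than $u$ is the smaller subtree of a node of size larger than $w$. By Lemma~\ref{lem:budget}, the expected total size of these blocks is at most
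\[
\sum_{m>w}e_{n,m}\,u\,\Prob(I_m\le u)\le8n\psi(w)\cdot2u^2\psi(w).
\]
This is at most $n/2$ for large $x$, because $\psi(w)\in\mathcal{O}(w^{-\alpha})=\mathcal{O}(u^{-2})$. So the blocks with size in $[u,w]$ have expected total size at least $n/2$. Applying \eqref{eq:goodblock} to each of them proves the first claim. For \eqref{eq:nec}, insert this bound into Lemma~\ref{lem:budget} with any $n>4^{2K/\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Clearly (i) implies (ii). If (ii) holds, then Lemma~\ref{lem:spread} applies to a constant multiple of $g$. Since $g(4x/\alpha)\in\Omega(g(x))$, inequality \eqref{eq:nec} gives (iii).

Assume (iii). Choose $M$ and a large $j_0$ such that the integral in (iii) is at most $M$ for all $K\ge K_{j_0}$. For a constant $c>0$ to be fixed below, take the mixed source with
\[
L_j=\lceil\chi(K_{j+1})\rceil,\qquad q_j=\frac1{1+K_jd_j},\qquad d_j=c\big(g(K_j)-g(K_{j+1})\big)
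\]
for $j\ge j_0$. As $j_0$ is large, \eqref{eq:chi} and $\chi(x)\in o(x)$ give
\begin{equation}\label{eq:Lj}
\chi(K_j)\le L_j\le5\chi(K_j)\le K_j/2 .
\end{equation}
The source lies in $\cl{up}(\psi)$ by \eqref{eq:mixmax}. By Lemma~\ref{lem:mixed},
\begin{equation}\label{eq:Sj}
S_j=K_jd_jU_j\le4nd_j\le4cng(K_j).
\end{equation}

We claim that \eqref{eq:leak} holds for all $j\ge j_0$ if $c$ is small. Put $a_l=g(K_l)\chi(K_l)$. By \eqref{eq:Lj} and \eqref{eq:Sj}, the sum in \eqref{eq:leak} is at most
\begin{equation}\label{eq:asum}
20cn\sum_{l\ge j}a_l\min\big\{1,(K_j/\chi(K_l))^2\big\}.
\end{equation}
On $[K_{l-1},K_l]$ we have $g(x)\chi(x)\ge a_l/4$, and \eqref{eq:Lj} gives $\chi(K_l)\le K_{l-1}$. Hence
\[
a_l\le4\int_{K_{l-1}}^{K_l}g(x)\frac{\chi(x)}x\dd x\le4M .
\]
Let $l^*\ge j$ be the largest index with $\chi(K_{l^*})\le K_{j-1}$. The intervals $[K_{l-1},K_l]$ with $j\le l\le l^*$ lie in $[\chi(K_{l^*}),K_{l^*}]$, so $\sum_{l=j}^{l^*}a_l\le4M$. For $l=l^*+1+i$ with $i\ge0$, \eqref{eq:chi} gives $\chi(K_l)\ge4^{\alpha i}K_{j-1}$. Thus \eqref{eq:asum} is at most
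\[
80cMn\Big(1+\sum_{i\ge0}16^{1-\alpha i}\Big).
\]
This proves the claim, with $c$ independent of $j$ and $n$.

Now let $n$ be large, and let $j^*$ be the largest index with $2K_{j^*}\le n$. For $j_0\le l\le j^*$, Lemma~\ref{lem:mixed} gives $S_l\ge nd_l/16$. We have $\E(Y_{n,K_j})=\sum_{l\ge j}(U_l+S_l)$, and the sums of the $d_l$ telescope. Therefore, for $j_0\le j\le j^*$,
\[
\frac{cn}{16}\big(g(K_j)-g(K_{j^*+1})\big)\le\E(Y_{n,K_j})\le\frac{6n}{K_j}+4cng(K_j).
\]
Here $g(K_{j^*+1})\le4M\psi(K_{j^*+1})\in\mathcal{O}(n^{-\alpha})$. Since $g$ is a rate, both sides are in $\Theta(ng(\log n))$ whenever $K_j\in\Theta(\log n)$. Parts (a) and (c) of Lemma~\ref{lem:cut} now give (i).
\end{proof}

\begin{cor}\label{cor:gap}
Let $\psi$ be admissible with exponent $\alpha$, and put
\[
g_\psi(x)=\frac{\psi(x)}{\ln(x\psi(x))}.
\]
Some $\sigma\in\cl{up}(\psi)$ satisfies $\E(F_{n,\sigma})\in\Theta(ng_\psi(\log n))$, and every $\sigma\in\cl{up}(\psi)$ satisfies
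\[
\liminf_{n\to\infty}\frac{\E(F_{n,\sigma})}{ng_\psi(\log n)}\le\frac{128}{\alpha^2}.
\]
\end{cor}

\begin{proof}
Put $h(x)=x\psi(x)$, which increases to infinity. We have $xg_\psi(x)\to\infty$, and \eqref{eq:chi} gives $g_\psi(\lambda x)\ge(1/\lambda-o(1))g_\psi(x)$ for fixed $\lambda\ge1$. So $g_\psi$ is a rate. Applying \eqref{eq:chi} with $x=\chi(K)$ and $\lambda=h(K)$ gives $h(\chi(K))\ge h(K)^\alpha$. Thus $\alpha\ln h(K)\le\ln h(x)\le\ln h(K)$ on $[\chi(K),K]$. Since $\int_{\chi(K)}^K x^{-1}\dd x=\ln h(K)$, we get
\[
1\le\int_{\chi(K)}^K\frac{g_\psi(x)}{x\psi(x)}\dd x\le\frac1\alpha .
\]
The upper estimate and Theorem~\ref{thm:rates} give the first claim. If $c>0$ is smaller than the limit inferior, apply \eqref{eq:nec} to the rate $cg_\psi$. The lower estimate then gives $c\alpha/4\le32/\alpha$.
\end{proof}

\begin{example}
Let $\psi(x)=x^{-\alpha}$ with $0<\alpha<1$, and let $b$ be real. The class $\cl{up}(\psi)$ contains a source with
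\[
\E(F_{n,\sigma})\in\Theta\Big(\frac n{(\log n)^\alpha(\log\log n)^b}\Big)
\]
if and only if $b\ge1$.
\end{example}

\begin{example}\label{ex:slow}
Some assumption on the decay of $\psi$ is needed for a gap. Let $\psi(x)=1/\ln x$ for large $x$, which is essentially the profile used for the critical $\beta$-splitting model in \cite[Example~3.7]{SLW}. Let the size of the left child be uniform on $\{1,\dots,L(m)\}$, where $L(m)=\min\{m-1,\lceil16\log m\rceil\}$. This source lies in $\cl{up}^*(\psi)$.

In a tree of size $m$, the first $\lfloor m/(2L(m))\rfloor$ nodes on the rightmost path have size larger than $m/2$. In $T_n$, each of these $\Omega(n/\log n)$ nodes has, with probability at least $\frac12$, a left subtree of size between $6\log n$ and $L(n)$. By the same observation, such a subtree contains $\Omega(\log n/\log\log n)$ nodes of size larger than $3\log n$. Lemma~\ref{lem:cut}(c) and \eqref{eq:slw} give $\E(F_{n,\sigma})\in\Theta(n/\log\log n)=\Theta(n\psi(\log n))$.
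\end{example}

\subsection{Almost all sizes}

Corollary~\ref{cor:gap} improves \eqref{eq:slw} for infinitely many sizes. The next theorem shows that these sizes can be rare.

\begin{theorem}\label{thm:density}
Let $\psi(x)=x^{-\alpha}$ with $0<\alpha<1$. There are a source $\sigma\in\cl{up}(\psi)$ and a set $\mathcal{N}\subseteq\mathbb{N}$ of natural density one such that
\[
\E(F_{n,\sigma})\in\Theta\big(n/(\log n)^\alpha\big)\qquad\text{as }n\to\infty\text{ in }\mathcal{N}.
\]
\end{theorem}

\begin{proof}
Fix $b$ with $b^{1-\alpha}>3$. Let $\nu(m)$ be the exponent of $3$ in $m$, and let $a(m)$ be the least integer with $b^{a(m)}\ge20\log m$. Call $m$ \emph{marked} if
\[
20\log m\le b^{\nu(m)}<m,
\]
and let $\mathcal{N}$ be the set of unmarked numbers. For each $a$, all but finitely many marked numbers are divisible by $3^a$. So $\mathcal{N}$ has density one. It contains all numbers that are not divisible by $3$.

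\smallskip\noindent\emph{The source.}
If $b^a<m$, then $3^a\le m^{\log_b3}\in o(m^{1-\alpha})$. We can therefore choose $N$ such that the following hold for all $m\ge N$: we have $2\le m^\alpha<m/12$ and $b^{a(m)}<m/3$, and whenever $b^a<m$, every residue class modulo $3^{a+1}$ has at least $m^\alpha$ elements in $[m/3,2m/3]$.

For $m<N$, the size $i$ of the left child is uniform on $\{1,\dots,m-1\}$. For $m\ge N$ it is chosen as follows.
\begin{itemize}
\item If $m$ is marked, then $i$ is uniform among the integers in $[m/3,2m/3]$ with $i\equiv-m\pmod{3^{\nu(m)+1}}$. Then $\nu(i)=\nu(m-i)=\nu(m)$.
\item If $m$ is unmarked, then with probability $m^{\alpha-1}$ the source makes a \emph{marking split}: $i$ is uniform among the integers in $[m/3,2m/3]$ with $i\equiv3^{a(m)}\pmod{3^{a(m)+1}}$. Then $i$ is marked and $\nu(i)=a(m)$.
\item If $m$ is unmarked and no marking split is made, then $i$ is uniform among the $2\lceil m^\alpha\rceil$ integers in $[1,3\lceil m^\alpha\rceil]$ with $3\nmid m-i$. Then $m-i$ is unmarked.
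\end{itemize}
Each of these sets has at least $m^\alpha$ elements. So $\sigma\in\cl{up}(\psi)$, and Lemma~\ref{lem:cut}(c) applies with $A=3$.

\smallskip\noindent\emph{Trees of unmarked size.}
Let $m$ be large and unmarked, and put $\ell=\lfloor m^{1-\alpha}/12\rfloor$. Follow the rightmost path of $T_m$ until a marking split occurs or $\ell$ nodes have been split. Every other split removes at most $6m^\alpha$ leaves. So all these nodes have unmarked sizes in $(m/2,m]$, and each makes a marking split with conditional probability between $m^{\alpha-1}$ and $2m^{\alpha-1}$. Hence a marking split occurs with probability at least $1-\exp(-\ell m^{\alpha-1})\ge\frac1{15}$, and none occurs with probability at least $\frac56$. The latter fact gives
\begin{equation}\label{eq:unmarked}
\E(Y_{m,m/2})\ge5\ell/6\ge m^{1-\alpha}/15 .
\end{equation}

\smallskip\noindent\emph{The lower bound.}
Let $n\in\mathcal{N}$ be large. With probability at least $\frac1{15}$, the procedure above finds a marking split in $T_n$. Its left child has a marked size $i\ge n/6$, and $R=b^{\nu(i)}$ satisfies $20\log(n/2)\le R\le20b\log n$. Condition on this event and on $i$.

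In the subtree of this child, all nodes of size larger than $R$ have marked sizes with valuation $\nu(i)$. Hence its $R$-blocks have sizes $m\in(R/3,R]$ with $b^{\nu(m)}=R$, and these sizes are unmarked. Since $R/6\ge3\log n$, inequality \eqref{eq:unmarked} shows that a block of size $m$ contains at least $mR^{-\alpha}/15$ nodes of size larger than $3\log n$ in expectation. Summing over the blocks, we obtain
\[
\E(Y_{n,3\log n})\ge\frac1{15}\cdot\frac n6\cdot\frac{(20b\log n)^{-\alpha}}{15}.
\]
Lemma~\ref{lem:cut}(c) gives the lower bound in the theorem, and \eqref{eq:slw} gives the upper bound.
\end{proof}

\subsection{The optimal leading constant}

A profile $\psi$ is \emph{regularly varying with index} $-\alpha$ if $\psi(yx)/\psi(x)\to y^{-\alpha}$ as $x\to\infty$, for every $y>0$. The convergence is then uniform for $y$ in compact subsets of $(0,\infty)$, and $\psi(x)=x^{-\alpha+o(1)}$; see \cite[Chapter~1]{BGT}. Put
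\[
\kappa_0=2,\qquad\kappa_\alpha=2\alpha^{\alpha/(1-\alpha)}\quad(0<\alpha<1).
\]

\begin{theorem}\label{thm:constant}
Let $\psi$ decrease to zero and be regularly varying with index $-\alpha$, where $0\le\alpha<1$.
\begin{itemize}
\item[(a)] Every $\sigma\in\cl{wup}(\psi)$ satisfies $\E(F_{n,\sigma})\le(\kappa_\alpha+o(1))\,n\psi(\log_4n)$.
\item[(b)] For every $\kappa<\kappa_\alpha$ there is a source $\sigma\in\cl{up}^*(\psi)\subseteq\cl{wup}(\psi)$ with $\E(F_{n,\sigma})\ge\kappa n\psi(\log_4n)$ for infinitely many $n$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(a)]
For $\alpha=0$ this follows from \eqref{eq:slw}. Let $\alpha>0$ and $\tau=\alpha^{-1/(1-\alpha)}$. Then $2\tau^{-\alpha}=\kappa_\alpha$ and $\int_1^\tau y^{-\alpha}\dd y=\tau^{1-\alpha}$. It follows that
\begin{equation}\label{eq:tangent}
2\int_1^s\min\{y,\tau\}^{-\alpha}\dd y\le\kappa_\alpha s\qquad(s\ge1),
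\end{equation}
because the left-hand side is concave in $s$ and equality holds for $s\ge\tau$.

Put $k=\log_4n$, $L=\chi(\tau k)\in o(k)$ and $\tilde\psi(x)=\psi(\min\{x,\tau k\})$. By \eqref{eq:tangent} and uniform convergence,
\begin{equation}\label{eq:tangent2}
\int_k^s2\tilde\psi(x)\dd x\le(\kappa_\alpha+o(1))\,\psi(k)\,s
\end{equation}
uniformly in $s\ge k$. For $m>k$, inequality \eqref{eq:mean} with $p=\tilde\psi(m)$ gives $2\tilde\psi(m)\E(\min\{I_m,L\})\ge1$. Hence $\E(Y_{n,k})\le\E(W(T_n))$, where
\[
W(t)=\sum_{v:\,|v|>k}2\tilde\psi(|v|)\min\{I_v,L\}.
\]

We bound $W(t)$ for every tree $t$ of size $n$. Call $v$ large if $|v|>k$. Join each large node to its larger child (the left one in case of a tie), provided that this child is large. This partitions the large nodes into $p<n/k$ paths, one for each large node without a large child.

Let $v_0,\dots,v_l$ be such a path, listed from the bottom up. Put $u_i=\min\{I_{v_i},L\}$ and $s_i=k+u_1+\dots+u_i$. Then $|v_i|\ge s_i$, so the path contributes at most
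\[
2\psi(k)L+\sum_{i=1}^l2\tilde\psi(s_i)u_i\le2\psi(k)L+\int_k^{s_l}2\tilde\psi(x)\dd x
\]
to $W(t)$. The numbers $s_l$ of all paths add up to at most $n+pL$. Indeed, the subtrees of the nodes $v_0$ have size larger than $k$, and together with the smaller subtrees of the nodes $v_i$ with $i\ge1$ and $I_{v_i}\le k$ they form a disjoint family. Only $p-1$ nodes have $I_v>k$, and each of them adds at most $L$. Since $pL\in o(n)$, inequality \eqref{eq:tangent2} gives $W(t)\le(\kappa_\alpha+o(1))n\psi(k)$. Now apply Lemma~\ref{lem:cut}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(b)]
Fix $\varepsilon\in(0,1)$, $\tau>1$ and $\theta\in(\alpha,1)$. Choose $D>0$ such that $C_{s-1}\ge4^{(1-\varepsilon/3)s-D}$ for all $s\ge1$. Put $L(m)=\lceil\chi(m)\rceil$, and choose an integer $N$ such that $12D\psi(N)\le\varepsilon^2$ and $L(m)\le m^\theta\le m/4$ for all $m\ge N$. Let $k_1=N$, $k_{j+1}=4^{k_j}$ and $R_j=\lceil\tau k_j\rceil$.

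\smallskip\noindent\emph{The source.}
For $m\le N$ put $\sigma(i,m-i)=C_{i-1}C_{m-i-1}/C_{m-1}$, so that $T_m$ is uniformly distributed. For $m>N$, the size of the left child is uniform
\begin{itemize}
\item on $\{1,\dots,L(m)\}$, if $k_j<m\le3R_j/2$ for some $j$;
\item on the $L(m)$ largest integers not exceeding $m/2$, otherwise.
\end{itemize}
Then $\Prob(I_m=i)\le\psi(m)$ for all $m>N$. Write $k=k_j$ and $R=R_j$, and let $n=2^sR$ with $s$ maximal such that $n\le4^{(1-\varepsilon)k}$. All asymptotics below refer to $j\to\infty$.

\smallskip\noindent\emph{The first $s$ levels.}
Put $M_d=2^{s-d}R$ and $B=4/(1-2^{\theta-1})$. We claim that, for large $j$, every node at depth $d\le s$ has a size within $BM_d^\theta$ of $M_d$. This is clear for $d=0$. If it holds for some $d<s$, then the sizes $m$ at depth $d$ satisfy $3R/2<m\le2M_d$ and $m\le n<k_{j+1}$. So the second rule applies, and both children have sizes within $m^\theta$ of $m/2$. Their distance from $M_{d+1}$ is at most
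\[
\tfrac12BM_d^\theta+(2M_d)^\theta\le(2^{\theta-1}B+4)M_{d+1}^\theta=BM_{d+1}^\theta .
\]
Thus $T_n$ has $n/R$ nodes at depth $s$, all of size $(\tau+o(1))k$.

\smallskip\noindent\emph{The number of nodes of size larger than $k$.}
Put $G(m)=\int_k^{\max\{m,k\}}2\psi(x)\dd x$. For $k<m\le3R/2$ and large $j$,
\[
G(m)-\E(G(m-I_m))\le\psi(m-L(m))\,(L(m)+1)\le1+\varepsilon .
\]
Counting only the root and the nodes of the right subtree, we get $\E(Y_{m,k})\ge G(m)/(1+\varepsilon)$ for all $m\le3R/2$ by induction on $m$. Applied to the nodes at depth $s$, this gives
\begin{equation}\label{eq:manynodes}
\E(Y_{n,k})\ge\frac{w_\tau-o(1)}{1+\varepsilon}\,n\psi(k),\qquad\text{where}\quad w_\tau=\frac2\tau\int_1^\tau y^{-\alpha}\dd y .
\end{equation}

\smallskip\noindent\emph{Most of these nodes have distinct subtrees.}
Let $m>k$. The tree $T_m$ has $Y_{m,N}+1$ $N$-blocks, and a block of size $i$ contributes the factor $1/C_{i-1}$ to its probability. Hence
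\[
P_\sigma(T_m)\le4^{-(1-\varepsilon/3)m+D(Y_{m,N}+1)}.
\]
By \eqref{eq:wald}, and \eqref{eq:mean} with $p=\psi(N)$ and $L=N$, we have $\E(Y_{m,N})\le4m\psi(N)$. Markov's inequality shows that $DY_{m,N}\le\varepsilon m/3$ with probability at least $1-\varepsilon$. In that case $nP_\sigma(T_m)\le4^{D-\varepsilon k/3}\in o(1)$. So Lemma~\ref{lem:cut}(b) gives $\E(F_{n,\sigma})\ge(1-\varepsilon-o(1))\E(Y_{n,k})$.

Finally, $\log_4n\sim(1-\varepsilon)k$, so $\psi(k)\sim(1-\varepsilon)^\alpha\psi(\log_4n)$. With \eqref{eq:manynodes} we obtain
\[
\limsup_{n\to\infty}\frac{\E(F_{n,\sigma})}{n\psi(\log_4n)}\ge\frac{(1-\varepsilon)^{1+\alpha}}{1+\varepsilon}\,w_\tau .
\]
If $\alpha>0$, then $w_\tau=\kappa_\alpha$ for $\tau=\alpha^{-1/(1-\alpha)}$. If $\alpha=0$, then $w_\tau\to2$ as $\tau\to\infty$. As $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{example}
For $\psi(x)=1/\sqrt x$ the optimal constant is $\kappa_{1/2}=1$, so the main term of \eqref{eq:slw} can be divided by two and by no larger number. As $\alpha\to1$, the constant $\kappa_\alpha$ tends to $2/e$.
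\end{example}

\section{Balanced and Unbalanced Sources}

\subsection{Weakly-balanced sources}

For a profile $\phi$ put
\[
\Phi(n)=\min\Big\{1,\sum_{\log n\le m\le n}\frac1{m^2\phi(m)}\Big\}.
\]

\begin{theorem}\label{thm:wbal}
Let $\phi\colon\mathbb{N}\to(0,1]$ be decreasing with $\phi(2m)\in\Omega(\phi(m))$, and let $\gamma\in(0,\frac12)$. Every $\sigma\in\cl{wbal}(\phi,\gamma)$ satisfies $\E(F_{n,\sigma})\in\mathcal{O}(n\Phi(n))$, and some $\sigma\in\cl{wbal}(\phi,\gamma)$ satisfies $\E(F_{n,\sigma})\in\Theta(n\Phi(n))$.
\end{theorem}

\begin{proof}
Put $z_j=1/(K_j\phi(K_j))$. By the assumptions on $\phi$, both $z_{j+1}$ and $\sum_{m\in J_j}1/(m^2\phi(m))$ are in $\Theta(z_j)$. Hence the sum in the definition of $\Phi(n)$ has the same order as $\sum_jz_j$, taken over any range of indices that starts at some $K_j\in\Theta(\log n)$ and ends at some $K_j\in\Theta(n)$.

Let $\sigma\in\cl{wbal}(\phi,\gamma)$ and let $j$ be large. A node with $|v|\in J_j$ and $I_v\ge\gamma|v|$ has $I_v>\gamma K_j$. By Lemma~\ref{lem:blocks}, there are at most $n/(\gamma K_j)$ such nodes. Taking expectations, we get
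\[
\phi(K_{j+1})\sum_{m\in J_j}e_{n,m}\le\frac n{\gamma K_j},
\]
so $\sum_{m\in J_j}e_{n,m}\in\mathcal{O}(nz_j)$. We sum over all $j$ for which $J_j$ meets $(\log_4n,n]$. Lemma~\ref{lem:cut}(a) and $F_{n,\sigma}\le n$ then give the upper bound. The error term is absorbed because $\Phi(n)\in\Omega(1/\log n)$.

We turn to the lower bound. If $\phi$ is bounded away from zero, then $\Phi(n)\in\Theta(1/\log n)$. For large $m$, let the size of the left child be uniform on the integers in $[\gamma m,(1-\gamma)m]$. Lemmas~\ref{lem:blocks} and~\ref{lem:cut}(c) give $\E(F_{n,\sigma})\in\Omega(n/\log n)$.

If $\phi$ tends to zero, take the mixed source with $L_j=1$ and $q_j=2\phi(K_j)/(1-2\gamma)$ for $j\ge j_0$, where $j_0$ is large. For large $m$, a uniform split gives $I_m\ge\gamma m$ with probability at least $(1-2\gamma)/2$. So this source lies in $\cl{wbal}(\phi,\gamma)$. Let $n$ be large, and consider the indices $j$ with $3\log n\le K_j\le n/2$. If \eqref{eq:leak} fails for one of them, then
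\[
\E(Y_{n,3\log n})\ge\sum_{l\ge j}S_l>n/8 .
\]
Otherwise Lemma~\ref{lem:mixed} applies to all of them, and
\[
\E(Y_{n,3\log n})\ge\sum_j\frac{U_j}{q_j}\ge\frac{1-2\gamma}{32}\,n\sum_jz_j .
\]
In both cases Lemma~\ref{lem:cut}(c) gives $\E(F_{n,\sigma})\in\Omega(n\Phi(n))$.
\end{proof}

\begin{example}
For $\phi(m)=m^{-\beta}$ with $0\le\beta<1$, the largest order is $n/(\log n)^{1-\beta}$. For $\phi(m)=(\log m)^{1+\varepsilon}/m$ with $\varepsilon>0$ it is $n/(\log\log n)^\varepsilon$, and for $\phi(m)=(\log m)/m$ it is $n$.

Uniformly random trees are weakly-balanced with $\phi(m)\in\Theta(m^{-1/2})$. Theorem~\ref{thm:wbal} gives the upper bound $\mathcal{O}(n/\sqrt{\log n})$, which has the correct order, whereas \cite[Theorem~3.9]{SLW} is trivial in this case. The critical $\beta$-splitting model, in which $\sigma(i,m-i)$ is proportional to $1/(i(m-i))$, is weakly-balanced with $\phi(m)\in\Theta(1/\log m)$. Here we get $\E(F_{n,\sigma})\in\mathcal{O}(n\log\log n/\log n)$, which has the correct order by \cite[Theorem~1.3]{BCM}.
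\end{example}

\subsection{Strongly-balanced and unbalanced sources}

For a profile $\vartheta$ put $\Sigma_\vartheta(x)=\sum_{1\le r\le x}\vartheta(r)$. As $\vartheta$ is decreasing, $\Sigma_\vartheta(\lambda x)\in\Theta(\Sigma_\vartheta(x))$ for every fixed $\lambda>0$.

\begin{theorem}\label{thm:sbal}
Let $\vartheta$ be any decreasing function with values in $(0,1]$, and let $\gamma\in(0,\frac12)$.
\begin{itemize}
\item[(a)] Every $\sigma\in\cl{sbal}(\vartheta,\gamma)$ satisfies $\E(F_{n,\sigma})\in\mathcal{O}(n/\Sigma_\vartheta(\log n))$.
\item[(b)] For every constant $\rho<1$, every $\sigma\in\cl{unbal}(\vartheta,\gamma)\cap\cl{up}(\rho)$ satisfies $\E(F_{n,\sigma})\in\Omega(n/\Sigma_\vartheta(\log n))$.
\item[(c)] Some source lies in $\cl{sbal}(\vartheta,\gamma)\cap\cl{unbal}(\vartheta,\gamma)\cap\cl{up}(\frac12)$, and hence attains both bounds.
\end{itemize}
\end{theorem}

\begin{proof}
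For integers $k$ we have $\E(\min\{I_m,k\})=\sum_{r=1}^k\Prob(I_m\ge r)$.

(a) Let $k=\lfloor\log_4n\rfloor$. For all $m>k$, this truncated mean is at least $\sum_{c_\sigma\le r\le\gamma k}\vartheta(r)\in\Omega(\Sigma_\vartheta(k))$. So \eqref{eq:wald} gives $\E(Y_{n,k})\in\mathcal{O}(n/\Sigma_\vartheta(k))$. Apply Lemma~\ref{lem:cut}(a), noting that $\Sigma_\vartheta(k)\le k$.

(b) Let $k=\lceil A\log n\rceil$, with $A$ as in Lemma~\ref{lem:cut}(c). For all $m>k$,
\[
\E(\min\{I_m,k\})\le\frac1\gamma\,\E(\min\{I_m,\lceil\gamma k\rceil\})\le\frac{c_\sigma+\Sigma_\vartheta(k)}\gamma .
\]
So \eqref{eq:wald} gives $\E(Y_{n,k})\in\Omega(n/\Sigma_\vartheta(k))$. Apply Lemma~\ref{lem:cut}(c).

(c) Let $Z$ take values in $\mathbb{N}\cup\{\infty\}$, with $\Prob(Z\ge r)=\vartheta(r)$ for all integers $r\ge2$. At a node of large size $m$, give the size $\min\{Z,\lceil\gamma m\rceil\}<m/2$ to one child, chosen by a fair coin. Then $\Prob(I_m\ge r)=\vartheta(r)$ for $2\le r\le\lceil\gamma m\rceil$, and all split probabilities are at most $\frac12$.
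\end{proof}

\begin{example}
If $\Sigma_\vartheta(x)\in\mathcal{O}(x\vartheta(x))$, Theorem~\ref{thm:sbal} gives the orders in \cite[Theorems~3.14 and~4.10]{SLW}, and part (c) shows that they are attained. For $\vartheta(r)=1/r$, the upper bound of \cite{SLW} is $\mathcal{O}(n)$ and its lower bound for unbalanced sources does not apply. The extremal order for both classes is then $n/\log\log n$.
\end{example}

\section{Conclusion and Open Problems}

Under the stated assumptions on the profiles, we have found the extremal orders of the expected DAG size in all four classes of \cite{SLW}. In three of them, one source is extremal for all sizes. For upper-bounded sources with an admissible profile, no source attains the order $n\psi(\log n)$ for all sizes, and Theorem~\ref{thm:rates} determines which rates occur.

The best constant in place of $128/\alpha^2$ in Corollary~\ref{cor:gap} remains open, as do the optimal constants in Theorems~\ref{thm:wbal} and~\ref{thm:sbal}. The gap is present for $\psi(x)=x^{-\alpha}$ and absent for $\psi(x)=1/\ln x$ (Example~\ref{ex:slow}). It would be interesting to extend Theorem~\ref{thm:rates} to the profiles in between.

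\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BCM} A.~Brandenberger, B.~Chin and E.~Mossel. Extremal subtrees of critical beta-splitting trees. arXiv:2609.24973, 2026.

\bibitem{Dev} L.~Devroye. On the richness of the collection of subtrees in random binary search trees. \emph{Information Processing Letters}, 65(4):195--199, 1998.

\bibitem{FGM} P.~Flajolet, X.~Gourdon and C.~Mart\'inez. Patterns in random binary search trees. \emph{Random Structures \& Algorithms}, 11(3):223--244, 1997.

\bibitem{FSS} P.~Flajolet, P.~Sipala and J.-M. Steyaert. Analytic variations on the common subexpression problem. In \emph{Proceedings of ICALP 1990}, LNCS 443, pages 220--234. Springer, 1990.

\bibitem{GHJLN} M.~Ganardi, D.~Hucke, A.~Je\.z, M.~Lohrey and E.~Noeth. Constructing small tree grammars and small circuits for formulas. \emph{Journal of Computer and System Sciences}, 86:136--158, 2017.

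\bibitem{KYS} J.~C. Kieffer, E.-H. Yang and W.~Szpankowski. Structural complexity of random binary trees. In \emph{Proceedings of ISIT 2009}, pages 635--639. IEEE, 2009.

\bibitem{RW} D.~Ralaivaosaona and S.~Wagner. Repeated fringe subtrees in random rooted trees. In \emph{Proceedings of ANALCO 2015}, pages 78--88. SIAM, 2015.

\bibitem{SLW} L.~Seelbach Benkner, M.~Lohrey and S.~Wagner. Average case analysis of leaf-centric binary tree sources. arXiv:1804.10396. Short version by the first two authors in \emph{Proceedings of MFCS 2018}, LIPIcs 117, pages 16:1--16:15.

\bibitem{SW} L.~Seelbach Benkner and S.~Wagner. Distinct fringe subtrees in random trees. \emph{Algorithmica}, 84(12):3686--3728, 2022.

\bibitem{Wag} S.~Wagner. On the number of distinct fringe subtrees in binary search trees. In \emph{Proceedings of AofA 2024}, LIPIcs 302, article 13, 2024.

\bibitem{ZYK} J.~Zhang, E.-H. Yang and J.~C. Kieffer. A universal grammar-based code for lossless compression of binary trees. \emph{IEEE Transactions on Information Theory}, 60(3):1373--1386, 2014.

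\end{thebibliography}

\end{document}
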